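# On the Price of Relaxed Connectivity

Claude

*Autonomous unpublished manuscript*

## Abstract

An $(\alpha,\beta)$-approximation for a survivable network design problem pays at most $\alpha$ times the optimal cost of connectivity $k$, and provides connectivity $k/\beta$. Chalermsook, Grandoni and Laekhanukit used this relaxation to get around the Label Cover hardness of Survivable Set Connectivity (SSC), and proposed it as a remedy for other problems. We study what the relaxation gains in terms of the number $h$ of demands. The trivial bound is $\alpha=O(h/\beta)$. Our results are as follows. In all the lower bounds, $k$ is part of the input and is large.

- For $k$-Connected Directed Steiner Tree, the directed form of rooted SSC, we determine the tradeoff up to constant factors:
$$\alpha=\Theta\big(h/\beta^2+\sqrt h/\beta\big).$$
A Las Vegas LP-rounding algorithm attains this bound for all $h$ and all $1\le\beta\le k$. The matching lower bound holds for all fixed $h\ge4$ and $\beta\ge1$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.
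- For $\beta=h^\gamma$ with fixed $0\le\gamma<1/2$, the exponent of $h$ remains optimal when $h$ is almost polynomial in the number of nodes, unless NP has randomized quasi-polynomial time algorithms.
- For SSC itself, on undirected graphs with edge costs, $\alpha\beta=\Omega(\sqrt h)$ is necessary for all fixed $h\ge4$ and $\beta\ge1$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The previous bicriteria lower bound was poly-logarithmic, and the case $k=1$ has an $O(\log^3h)$-approximation.

## 1 Introduction

An instance of *Survivable Set Connectivity* (SSC) consists of an undirected graph on $n$ nodes with nonnegative edge costs, $h$ pairs $(S_i,T_i)$ of node sets, and an integer $k$. We seek a cheapest subgraph with $k$ edge-disjoint $S_i$–$T_i$ paths for every $i$. If every $S_i$ is the same single node $r$, this is the *Survivable Group Steiner Tree* problem (SGST).

The directed form of SGST is *$k$-Connected Directed Steiner Tree* ($k$-DST). Its input is a digraph with nonnegative arc costs, a root $r$ and $h$ terminals, and each terminal needs $k$ arc-disjoint paths from $r$. It also captures *Rooted Node Connectivity with node costs* (RNC). In RNC the graph is undirected, the costs are on the nodes other than $r$ and the terminals, and the $k$ paths to a terminal must be internally node-disjoint. Parallel edges are allowed throughout.

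Let OPT be the optimal cost. An *$(\alpha,\beta)$-approximation* returns a subgraph of cost at most $\alpha\cdot\mathrm{OPT}$ with at least $k/\beta$ disjoint paths per demand. We assume $1\le\beta\le k$. Since fewer paths are required, $\alpha$ may be smaller than one. Buying a min-cost flow of value $\lceil k/\beta\rceil$ for each demand separately gives $\alpha=O(h/\beta)$.

Chalermsook, Grandoni and Laekhanukit [5] proved that SGST is as hard as Minimum Label Cover. They also showed that SSC admits $\alpha=O(\log^4n\,(1+\frac{\log h}{k}))$ with $\beta=O(\log n)$, and they asked whether relaxation is as effective for other Label-Cover-hard problems. The known reductions from Label Cover do not settle this. They rely on padding [15], where most of the $k$ paths are free and serve only to block unwanted routes. A relaxed solution can use just the free paths.

For $\beta=1$ the trivial algorithm is almost optimal: Liao et al. [19] proved $\Omega(h/\log h)$-hardness for $k$-DST and SGST. For $k=1$ much better ratios are known, namely $O(h^\varepsilon)$ for Directed Steiner Tree [6] and $O(\log^3h)$ for Set Connectivity [3]. We ask where the relaxed problems lie between these extremes.

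### 1.1 Our Contributions and Techniques

Our main result, Theorems 1.1 and 1.4 together, is that the answer for $k$-DST is
$$\Phi(h,\beta)=\frac h{\beta^2}+\frac{\sqrt h}\beta .$$
The cost ratio falls quadratically in $\beta$ until $\beta=\sqrt h$, and linearly after that. In particular, a connectivity loss of $\Theta(\sqrt h)$ is necessary and sufficient for a constant cost ratio.

**1.1.1 Inapproximability Results.** The lower bounds apply to randomized algorithms. In the hard instances, $k$ grows with the input. The first two theorems are proved in Section 3.

**Theorem 1.1.** *There is an absolute constant $c>0$ such that the following holds for all fixed $h\ge4$ and $\beta\ge1$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, there is no polynomial-time $(c\,\Phi(h,\beta),\beta)$-approximation for $k$-DST with $h$ terminals, and no polynomial-time $(c\sqrt h/\beta,\beta)$-approximation for RNC with $h$ terminals.*

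At $\beta=1$ this gives $\Omega(h)$-hardness for $k$-DST, which [19] obtained under the Strongish Planted Clique Hypothesis. The exponents persist when $h$ is large.

**Theorem 1.2.** *Fix a rational $0\le\gamma<1/2$ and $\varepsilon\in(0,1)$, and assume $\mathrm{NP}\not\subseteq\mathrm{BPTIME}(n^{\operatorname{polylog}n})$. Then there is no quasi-polynomial time $(h^{1-2\gamma-\varepsilon},h^\gamma)$-approximation for $k$-DST, and no quasi-polynomial time $(h^{1/2-\gamma-\varepsilon},h^\gamma)$-approximation for RNC. This holds even on instances with $h\ge2^{\log^{1-\varepsilon}n}$.*

Under this assumption, neither problem has the poly-logarithmic bicriteria approximation asked for in [5], even in quasi-polynomial time.

In place of padding, we arrange for all the unwanted routes of a terminal to pass through a set much smaller than $k$. The set system of Zosin and Khuller [22] has this property, and we compose it with a randomly sparsified Label Cover instance.

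Our next result, proved in Section 4, concerns the model of [5] itself.

**Theorem 1.3.** *There is an absolute constant $c>0$ such that, for all fixed $h\ge4$ and $\beta\ge1$, SSC with $h$ set pairs has no polynomial-time $(c\sqrt h/\beta,\beta)$-approximation unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

The bicriteria lower bound of [5] is inherited from Group Steiner Tree and is poly-logarithmic. Theorem 1.3 shows that the factors $\log n$ in their algorithm cannot be replaced by $\operatorname{polylog}h$, although this is possible for $k=1$.

In our construction, pair $i$ must cross an $h$-dimensional torus in direction $i$. A subgraph with many cycles can use a constant fraction of its edges for each of the $h$ directions. We show that a forest is less efficient by a factor $\Omega(\sqrt h)$. We then use a unique game to ensure that, in the NO case, every cheap subgraph is close to a forest.

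**1.1.2 Approximation Algorithms.** The matching upper bound is proved in Section 2.

**Theorem 1.4.** *For all $h$ and all $1\le\beta\le k$, there is a Las Vegas $(O(\Phi(h,\beta)),\beta)$-approximation for $k$-DST, and hence for SGST and RNC. Its expected running time is polynomial in the input size. The cost guarantee holds against the standard flow relaxation.*

To our knowledge, no bound better than $O(h/\beta)$ was known for $k$-DST with general $k$ in general digraphs.

We cut each path of the fractional solution at a random point near its terminal. The cost of the solution limits how widely these points can be spread. As a result, the cut points of $O(\beta)$ *hub* terminals cover half of the cut points of every terminal. After scaling by $\Theta(1/\beta)$, the prefixes of all the hubs fit into a single flow, and each terminal pays only for its own short suffixes. We round all these flows against one common random sample of cut points, which loses only a constant factor.

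### 1.2 Related Work

Chen et al. [7] gave a $\operatorname{poly}(k,\log n,\log h)$-approximation for SSC with no loss in connectivity. For $k$-DST, Label Cover hardness is due to Cheriyan et al. [8]. Nontrivial algorithms are known in special cases, such as $k=2$ [12] and shallow instances [17].

Recent work [13, 23] conditionally excludes poly-logarithmic ratios in polynomial time for Directed Steiner Tree and node-weighted Group Steiner Tree. The copying argument of [5] carries such bounds over to the bicriteria setting. However, these $k=1$ problems have $O(h^\varepsilon)$-approximations, and poly-logarithmic ones in quasi-polynomial time [6]. Their hardness therefore cannot give Theorems 1.1 and 1.2.

We borrow several ideas.

- Using one terminal per matching of a Label Cover graph comes from [19].
- Viewing the Zosin–Khuller instance as an edge-colored bipartite graph, and seeking a version of polynomial size, follows Li and Laekhanukit [18]. Our *frames* are also related to the matching contractors of Assadi et al. [2].
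- Random sparsification of two-prover games was used in [9, 16, 20].
- Lemma 2.2 adapts the correlation-gap argument of Calinescu et al. [4] to flows with costs.

### 1.3 Preliminaries

We write "w.h.p." for probability $1-o(1)$ as the input size grows. We have not optimized constants.

**1.3.1 LP-Relaxation.** The flow relaxation of $k$-DST minimizes $\sum_ec(e)x_e$ over all $x\in[0,1]^E$ such that, for each terminal $t$, the capacities $x$ support an $r$–$t$ flow of value $k$. We denote its optimal value by $\Lambda$.

SGST reduces to $k$-DST with a loss of a factor two in cost. Replace each edge by two opposite arcs, and give each group a terminal with $k$ free arcs from each member. RNC reduces to $k$-DST by splitting each node into an arc that carries its cost, and replacing each edge by two free arcs.

**1.3.2 Two-Prover Games.** A game is a loopless multigraph with a label set $\Sigma$ and a map $\pi_{ab}:\Sigma\to\Sigma$ on each oriented edge $ab$. A labeling gives one label to each node. It *satisfies* $ab$ if $\pi_{ab}$ maps the label of $a$ to the label of $b$. The *value* of the game is the largest fraction of edges that a labeling satisfies.

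**Lemma 1.1** ([1, 11, 21]). *There is a constant $\rho>0$ such that, for every integer $\nu\ge1$, a 3-SAT formula of size $m$ can be transformed in time $m^{O(\nu)}$ into a game on a biregular bipartite graph with sides $A,B$ and $R=7^\nu$ labels. The value is $1$ if the formula is satisfiable, and at most $s=R^{-\rho}$ otherwise.*

Replacing the nodes of a side by equally many copies each does not change the value. We may thus assume that the graph is regular, with $|A|=|B|=N$, and that $N$ is even and as large as we need.

**Lemma 1.2** ([10, 14]). *For every $s>0$ there is a label set $\Sigma$ such that, for games in which all the maps are permutations, it is NP-hard to distinguish value at least $2/5$ from value at most $s$.*

Lists of labels *cover* an edge if some choice from the lists satisfies it. Picking a random label from each list shows the following:

> $(\ast)$ In a game of value at most $s$, lists of size at most $J$ cover at most a $J^2s$ fraction of the edges.

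## 2 Bicriteria Approximation for $k$-DST

### 2.1 Algorithm

Let $x$ be an optimal fractional solution. If $\Lambda=0$, we return its support. Otherwise, put
$$\kappa=\lceil k/\beta\rceil,\qquad \lambda=4096\,\kappa/k=\Theta(1/\beta).$$
If $\lambda>1/4$, we buy a min-cost flow of value $\kappa$ for each terminal. This costs at most $h\kappa\Lambda/k=O(h/\beta^2)\Lambda$. From now on, assume $\lambda\le1/4$.

The algorithm works in rounds. A terminal is *active* if the arcs bought so far give it fewer than $\kappa$ arc-disjoint paths. A round involves only the active terminals. Let $h'$ be their number, and set
$$b=\Big\lfloor\min\Big\{\frac1{4\lambda},\sqrt{h'}\Big\}\Big\rfloor,\qquad \theta=\frac\Lambda{bk},\qquad C_0=4b\lambda\Lambda,\qquad C_1=\frac{\lambda\Lambda}b .$$

**Algorithm 1** (one round).

1. *Cut the paths.* For each $t$, decompose its flow of value $k$ into simple paths. Draw $u$ uniformly from $[0,\theta]$, and cut each path at its first node from which the rest of the path costs at most $u$. Let $\mu^t(v)$ be the expected amount of flow cut at $v$. Only these expectations are used, and they can be computed exactly.
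2. *Choose hubs.* Start with the vector $y=0$, indexed by nodes. While some $t$ has $\sum_v\min\{\mu^t(v),y(v)\}<k/2$, declare $t$ a hub and set $y\leftarrow\max\{y,\mu^t\}$. Afterwards, for each $t$ choose $0\le y^t\le\min\{\mu^t,y\}$ with $\sum_vy^t(v)=k/2$.
3. *Define sites.* For each $v$, divide the interval $[0,\lambda y(v)]$ at the points $\lambda y^t(v)$. Each piece $a$ is a *site* located at $v$, and its *mass* $z_a$ is its length. It *belongs to* $t$ if it lies in $[0,\lambda y^t(v)]$. Add a site at $r$, belonging to no terminal, that rounds the total mass $Z$ up to a multiple of $64$.
4. *Sample.* Draw $Z/64$ independent *tokens*. Each token is a copy of site $a$ with probability $z_a/Z$.
5. *Buy a common flow.* Buy arc-disjoint paths from $r$ to a subset of the tokens, one path per token, minimizing their cost plus the penalties of the unserved tokens. The penalty of a token is $C_0/(16\kappa h')$ times the number of terminals it belongs to.
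6. *Buy private flows.* For each $t$ separately, buy arc-disjoint paths from a subset of its tokens to $t$, minimizing their cost plus a penalty of $C_1/(16\kappa)$ for each unserved token of $t$.

Steps 5 and 6 are min-cost flow computations in the input graph with its original costs. Paths of length zero are allowed.

### 2.2 Analysis

We first show that the sites can be served fractionally.

**Lemma 2.1.** *Within unit arc capacities, there exist:*

*(i) a flow of cost at most $C_0$ that sends $z_a$ from $r$ to each site $a$;*

*(ii) for each $t$, a flow of cost at most $C_1$ that sends $z_a$ to $t$ from each site $a$ belonging to $t$.*

*Moreover, the sites of each terminal have total mass $2048\kappa$, and $Z\le k+64$.*

*Proof.* A path that enters $v\ne r$ through an arc $e$ is cut at $v$ with probability at most $c(e)/\theta$. Hence $\mu^t(v)\le\sum_{e\text{ into }v}c(e)x_e/\theta$ for every $t$. Since $\mu^t(r)\le k$,
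$$\sum_v\max_t\mu^t(v)\le k+\Lambda/\theta\le2bk .$$
Each new hub increases $\sum_vy(v)$ by more than $k/2$. So there are at most $4b$ hubs, and $Z\le2b\lambda k+64\le k+64$.

The prefixes of the hubs' paths, averaged over $u$, deliver at least $y(v)$ to each $v$. They put a load of at most $4bx_e$ on each arc $e$. Scale them by $\lambda$ and discard the surplus. As $4b\lambda\le1$, this gives (i). The extra site at $r$ needs no arcs.

The suffixes of the paths of $t$ carry $\mu^t(v)$ from each $v$ to $t$, within the capacities $x$, at a total cost of at most $k\theta=\Lambda/b$. Scaling by $\lambda$ and discarding the surplus gives (ii). Finally, the sites of $t$ have mass $\lambda k/2=2048\kappa$. ∎

The next lemma does the rounding.

**Lemma 2.2.** *Consider sites with masses $z_a$ of total $Z\ge1$ and penalties $w_a\ge0$, and let $W=\sum_az_aw_a$. Suppose that a flow of cost at most $C$, within unit capacities, sends $z_a$ from $r$ to every site with $w_a>0$. Draw an integer number $\tau Z$ of tokens as in Step 4. Consider the minimum, over systems of arc-disjoint paths from $r$ to tokens, of the cost plus the penalties of the unserved tokens. Its expectation is at most $\tau C+\tau^2W/2$.*

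*Proof.* Let $V_j$ be the maximum, for the first $j$ tokens, of the penalties of the served tokens minus the cost. We view this as a max-profit circulation problem. Add a sink $\omega$ and an uncapacitated arc $\omega r$. For each token, add a unit-capacity arc from its location to $\omega$, whose profit is the token's penalty. Each original arc has profit $-c(e)$. Let $\varphi$ be an integral optimal circulation, and let $\Delta_a\ge0$ be the increase in the optimum caused by one more token of site $a$. We claim that
$$W-C-V_j\le\sum_az_a\Delta_a. \tag{1}$$

For each site $a$, add a *site arc* of profit $w_a$ from its location to $\omega$. The given fractional flow extends to a circulation $\varphi^*$ of profit at least $W-C$. It sends at most $z_a$ through the site arc of $a$, and nothing through the token arcs. Decompose $\varphi^*-\varphi$ into weighted simple cycles in the residual graph of $\varphi$. A simple cycle enters $\omega$ at most once, so it contains at most one site arc.

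A cycle with no site arc has nonpositive profit, because $\varphi$ is optimal. Now consider a cycle through the site arc of $a$. Residual capacities are integral, so after adding a token of $a$ we could push a whole unit around this cycle, using the new token arc in place of the site arc. The profit of the cycle is therefore at most $\Delta_a$. These cycles have total weight at most $z_a$, which proves (1).

By (1), the next token increases $V_j$ by at least $(W-C-V_j)/Z$ in expectation. By induction, $\mathbb E[V_{\tau Z}]\ge\zeta(W-C)$, where
$$\zeta=1-(1-1/Z)^{\tau Z}\in[\tau-\tau^2/2,\ \tau].$$
The expected total penalty of all the tokens is $\tau W$. So the expectation in the lemma is at most $\tau W-\zeta(W-C)\le\tau C+\tau^2W/2$. ∎

**Lemma 2.3.** *A round has expected cost $O(\lambda\sqrt{h'}+\lambda^2h')\Lambda$. In expectation, at most $h'/4$ terminals remain active after it.*

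*Proof.* Apply Lemma 2.2 with $\tau=1/64$. In Step 5 we have $C=C_0$ and $W=128C_0$, so the expected cost plus penalty is at most $C_0/32$. For Step 6, reverse all arcs and give penalty zero to the sites not belonging to $t$. Then $C=C_1$ and $W=128C_1$, so the expected cost plus penalty is at most $C_1/32$. The expected cost of the round is thus at most
$$\frac{C_0+h'C_1}{32}=O(b+h'/b)\,\lambda\Lambda=O(\lambda\sqrt{h'}+\lambda^2h')\Lambda .$$

Say that $t$ *loses* one of its tokens if the token is unserved in Step 5 or in the private flow of $t$. By the penalty bounds, the expected total number of losses is at most $\kappa h'/2+\kappa h'/2=\kappa h'$. Hence, in expectation, at most $h'/8$ terminals lose more than $8\kappa$ tokens.

The number of tokens of $t$ is binomial with mean $32\kappa$. By Chebyshev's inequality, it is below $16\kappa$ with probability at most $1/8$.

Every terminal that avoids both events has at least $8\kappa$ tokens served by both flows. Joining the two paths of each such token gives $8\kappa$ walks from $r$ to $t$, which together use each arc at most twice. Every $r$–$t$ cut then contains at least $4\kappa$ bought arcs. By Menger's theorem, $t$ is no longer active. ∎

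*Proof of Theorem 1.4.* Let $h_j$ be the number of active terminals after $j$ rounds. By Lemma 2.3, $\mathbb E[h_j]\le4^{-j}h$, and hence $\mathbb E[\sqrt{h_j}]\le2^{-j}\sqrt h$. The expected number of rounds is $O(\log(2h))$, and the expected total cost is
$$O(\lambda\sqrt h+\lambda^2h)\Lambda=O(\Phi(h,\beta))\Lambda .$$
We restart whenever the final cost exceeds twice this bound. The reductions of Section 1.3.1 give the claims for SGST and RNC. ∎

## 3 Bicriteria Hardness for $k$-DST and RNC

### 3.1 Frames

Consider a bipartite graph with sides $X$ and $Y$, where $|Y|\le|X|$, whose edges are partitioned into matchings $M_1,\dots,M_h$ of the same size $k_0$. A node $y\in Y$ is *stray* for $t$ if an edge outside $M_t$ joins $y$ to a node matched by $M_t$. We call the graph an *$(h,d,p)$-frame* if

- $hk_0\ge d|X|$, and
- every $y\in Y$ is stray for at most $p\cdot hk_0/|Y|$ indices $t$.

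**Lemma 3.1.** *(i) For integers $1\le d\le h/2$, there is an $(h,d,2d/h)$-frame.*

*(ii) Fix rationals $\gamma,\eta\in(0,1)$. There is an integer $h_0\ge2$ such that, for $h=h_0^L$ and $L\to\infty$, a randomized algorithm with running time $h^{O(1)}$ produces an $(h,h^{1-\gamma},h^{\eta-\gamma})$-frame w.h.p.*

*Proof.* (i) This is the set system of [22]. Let $X$ and $Y$ consist of the $d$-subsets and the $(d-1)$-subsets of $[h]$. The matching $M_t$ joins each $x\ni t$ to $x\setminus\{t\}$. Then $hk_0=d|X|=(h-d+1)|Y|$. A set $y$ can be stray for $t$ only if $t\in y$, and $(d-1)/(h-d+1)\le2d/h$.

(ii) Choose a large integer $g$ such that $h_0=g^{1/\gamma}$ is an integer. Then choose a much larger integer $u$, and put $q=gu$. Note that $g^L=h^\gamma$. Let $X$ consist of the $L$-tuples of $u$-subsets of $[q]$, and let $Y$ consist of the $L$-tuples of $(u-1)$-subsets. Both have size at most $2^{qL}=h^{O(1)}$.

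Draw independent uniform words $w_1,\dots,w_h\in[q]^L$. The matching $M_t$ joins each $x$ with $w_t(j)\in x_j$ for all $j$ to the tuple $(x_j\setminus\{w_t(j)\})_j$. Then
$$k_0=g^{-L}|X|,\qquad |Y|=\Big(\frac q{q-u+1}\Big)^Lk_0\le2^Lk_0\le|X|.$$
In particular, $hk_0=h^{1-\gamma}|X|$.

Two given words agree in at least $\eta L/2$ positions with probability at most $2^Lq^{-\eta L/2}$. If $u$ is large, w.h.p. no two words do so. In that case, $y$ can be stray for $t$ only if $w_t(j)\in y_j$ in at least $(1-\eta/2)L$ positions.

For a fixed $y$, these events are independent over $t$. Each has probability at most $2^Lg^{-(1-\eta/2)L}\le2^Lh^{\eta/2-\gamma}$. By Chernoff's bound, more than $K=6\cdot2^Lh^{1-\gamma+\eta/2}$ of them occur with probability at most $2^{-K}$. As $K\ge2^L$, a union bound over $Y$ applies. Finally, for large $g$,
$$\frac{K|Y|}{hk_0}\le6\cdot4^Lh^{\eta/2-\gamma}\le h^{\eta-\gamma}. \qquad ∎$$

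### 3.2 The Instance

Fix an $(h,d,p)$-frame and $\beta\ge1$, and put $\delta=1/(16\beta)$. Apply Lemma 1.1 with $\nu=O(\log(h\beta)+\beta/d)$ large enough that
$$s^{1/12}\le\frac\delta{2eh},\qquad s^{\delta d/4}\le e^{-3}. \tag{2}$$
We take $N$ to be at least $h/\delta$, at least $hk_0$, and at least the size of the formula.

The *left copies* are the pairs in $Y\times A$, and the *right copies* are the pairs in $X\times B$. For every frame edge $xy\in M_t$ and every $b\in B$, independently choose a uniformly random edge $ab$ of the game at $b$. This defines a *link* of *color* $t$ between $(y,a)$ and $(x,b)$. The number of links is $M=hk_0N$, and $M\ge d|X|N$.

The nodes of the digraph are the root, the terminals $1,\dots,h$, the copies, and a *label node* for each copy and each $\ell\in\Sigma$. The arcs are as follows.

| Arc | Present for | Cost |
|---|---|---|
| $r\to(y,a)$ | each left copy | $0$ |
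| $(y,a)\to(y,a,\ell)$ | each left label node | $1/(\lvert Y\rvert N)$ |
| $(y,a,\ell)\to(x,b,\pi_{ab}(\ell))$ | each link and each $\ell$ | $0$ |
| $(x,b,\ell)\to(x,b)$ | each right label node | $1/(\lvert X\rvert N)$ |
| $(x,b)\to t$ | each $b$ and each $x$ matched by $M_t$ | $0$ |

The requirement is $k=k_0N/2$, which is at least $\beta$. To obtain an instance of RNC, we drop the directions and move each positive cost to the label node of its arc. In both problems, we say that a solution *buys* a label node if it pays the corresponding cost.

**Lemma 3.2.** *W.h.p. both instances are feasible, and they have $\mathrm{OPT}\le2$ if the formula is satisfiable.*

*Proof.* Since the game is regular, the $N$ links of a frame edge $xy$ reach each copy $(y,a)$ with probability at least $1-1/e$. By the bounded differences inequality, they reach at least $N/2$ copies, except with probability $e^{-\Omega(N)}$. W.h.p. this holds for all $hk_0\le N$ frame edges. As $M_t$ is a matching, there are then $k$ links of color $t$ with pairwise distinct ends. They yield $k$ internally node-disjoint $r$–$t$ paths.

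If a labeling satisfies the whole game, we can route all these paths through the label nodes it selects. There is one such node per copy, and their total cost is $2$. ∎

### 3.3 Soundness

A set of label nodes gives a list to every copy, so we may speak of the links it covers.

**Lemma 3.3.** *If the formula is unsatisfiable, then w.h.p. every set $U$ of label nodes covers at most $(4/\rho)|U|+\delta M$ links.*

*Proof.* We may assume $\rho\le1$ and $|U|\le M$. Fix $U$, and call a copy *heavy* if its list is larger than $J=s^{-1/3}$. There are at most $M/J$ heavy copies, and each meets at most $h$ links in expectation.

By $(\ast)$ and regularity, each frame edge has in expectation at most $J^2sN$ covered links with no heavy end. So the expected number $\mu$ of covered links is at most $hM/J+J^2sM\le2hs^{1/3}M$.

Let $K=(4/\rho)|U|+\delta M$. The links are independent. By Chernoff's bound and (2), at least $K$ of them are covered with probability at most
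$$(e\mu/K)^K\le s^{K/4}\le R^{-|U|}e^{-3M/d}.$$
There are at most $2RM/d$ label nodes, so
$$\sum_UR^{-|U|}\le(1+1/R)^{2RM/d}\le e^{2M/d}.$$
The total failure probability is at most $e^{-M/d}\le e^{-N}$. ∎

**Lemma 3.4.** *Assume the conclusion of Lemma 3.3, and put $C=8/\rho$. If a solution of cost at most $2\alpha$ gives every terminal at least $k/\beta$ disjoint paths, then*
$$\frac3{8\beta}\le\frac{C\alpha}d+p\min\{1,2\alpha\}\quad\text{for $k$-DST}, \tag{3}$$
$$\frac3{8\beta}\le\frac{C\alpha}d+2\alpha p\quad\text{for RNC}. \tag{4}$$

*Proof.* Fix disjoint simple paths for each terminal. There are at least $hk/\beta=M/(2\beta)$ paths in total. The solution buys at most $2\alpha|X|N\le2\alpha M/d$ label nodes, so it covers at most $(C\alpha/d+\delta)M$ links. At most $2\alpha|Y|N$ of the bought label nodes are on the left.

In the digraph, every path to $t$ has the form
$$r,\ (y,a),\ (y,a,\ell),\ (x,b,\ell'),\ (x,b),\ t,$$
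and it uses one covered link. Call the path *canonical* if this link has color $t$. The paths to $t$ end through distinct right copies, so all the canonical paths use distinct links.

If the path is not canonical, then $y$ is stray for $t$. Only one arc enters $(y,a)$, so this copy lies on at most one path per terminal. At most $\min\{1,2\alpha\}|Y|N$ left copies have a bought label node. The number of non-canonical paths is therefore at most
$$\min\{1,2\alpha\}\,|Y|N\cdot\frac{p\,hk_0}{|Y|}=p\min\{1,2\alpha\}M .$$
Adding the two counts gives (3).

For RNC, first discard the paths that pass through another terminal. By node-disjointness, there are at most $h^2\le\delta M$ of them in total. Every remaining path, read from $t$, begins with $t,(x,b),(x,b,\ell'),(y,a,\ell)$. Call it canonical if this first link has color $t$. The canonical paths are counted as before.

For any other path, $y$ is stray for $t$, and we charge the path to the bought node $(y,a,\ell)$. This node lies on at most one path per terminal, so there are at most $2\alpha pM$ such paths. Since $2\delta=1/(8\beta)$, we obtain (4). ∎

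Suppose that $\alpha$ violates (3), or (4) in the case of RNC. Then an $(\alpha,\beta)$-approximation decides 3-SAT with bounded error: we accept if it returns a valid solution of cost at most $2\alpha$. It remains to choose the frames.

*Proof of Theorem 1.1.* We use Lemma 3.1(i). As $h$ and $\beta$ are fixed, the reduction runs in polynomial time.

First take $d=\lfloor\sqrt h\rfloor$. Each of (3) and (4) implies $3/(8\beta)\le(2C+4)\alpha/\sqrt h$, that is, $\alpha=\Omega(\sqrt h/\beta)$. This proves the claim for RNC. It also proves the claim for $k$-DST when $\beta\ge\sqrt h/16$, because then $\Phi(h,\beta)\le17\sqrt h/\beta$.

If $\beta<\sqrt h/16$, take $d=\lfloor h/(16\beta)\rfloor$. Then $p\le1/(8\beta)$, and (3) implies
$$\alpha\ge\frac d{4C\beta}\ge\frac h{128\,C\beta^2}=\Omega(\Phi(h,\beta)).\qquad ∎$$

*Proof of Theorem 1.2.* Let $\beta=h^\gamma$, and fix a rational $0<\eta<\min\{\varepsilon,1-2\gamma\}/3$.

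For $k$-DST, apply Lemma 3.1(ii) with $\gamma+2\eta$ in place of $\gamma$. We get $d=h^{1-\gamma-2\eta}$ and $p=h^{-\gamma-\eta}$. For large $h$ we have $p\le1/(8\beta)$, so (3) implies $\alpha\ge h^{1-2\gamma-2\eta}/(4C)>h^{1-2\gamma-\varepsilon}$.

For RNC, apply the lemma with $1/2$ in place of $\gamma$. Then (4) implies $\alpha=\Omega(h^{1/2-\gamma-\eta})$, which exceeds $h^{1/2-\gamma-\varepsilon}$ for large $h$.

In both cases $d\ge\beta$, so $\nu=O(\log h)$. A formula of size $m$ thus gives an instance with $\log n=O(\log h\cdot\log m)$. Choose $\log h=\Theta((\log m)^{2/\varepsilon})$. The reduction then takes quasi-polynomial time, and $\log h\ge\log^{1-\varepsilon}n$ for large $m$. ∎

## 4 Bicriteria Hardness for Survivable Set Connectivity

We now prove Theorem 1.3. Fix $h$ and $\beta$, and define the constants
$$\Delta=10^6,\qquad D=h^3,\qquad P=(2D)^h,$$
$$B=\lceil16\beta D\Delta\sqrt h\rceil+2,\qquad \eta=\frac1{64\beta D\Delta^{B+1}},\qquad J=\Big\lceil\frac{2\sqrt h\,P}\eta\Big\rceil .$$
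In Lemma 4.3 we choose a small constant $s$ in terms of these. Lemma 1.2 then provides the label set $\Sigma$. Last, we choose a large integer constant $g\ge h$.

### 4.1 Base Graph

Take a game from Lemma 1.2, and let $m$ be its size. Replace each node $a$ by $m\deg(a)$ copies. Let $V$ be the set of all copies, and let $N=|V|$.

To draw a *random link*, choose a uniform edge of the game and a uniform copy of each end. The link inherits the orientation and the permutation of the edge. Each $v\in V$ is an end of the link with probability $2/N$. More precisely, the link joins $u$ and $v$ with probability $2\Pi_{uv}/N$, where $\Pi$ is a symmetric stochastic matrix with entries at most $1/m$.

In the YES case, some labeling of $V$ satisfies a random link with probability at least $2/5$. In the NO case, any fixed lists on $V$ of size at most $J$ cover a random link with probability at most $J^2s$. To see this, choose one random copy of each node and apply $(\ast)$.

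Draw $100N$ independent random links. Give each link $e$ an independent uniform *sign vector* $\sigma(e)\in\{-1,1\}^h$. For a walk $\Gamma$, let $\sigma(\Gamma)$ be the sum of the sign vectors along it, where a link traversed against its orientation contributes $-\sigma(e)$. Now delete, in this order:

(a) all links at nodes of degree greater than $\Delta$;

(b) all links on cycles of length at most $g$, including pairs of parallel links;

(c) all links on paths $\Gamma$ that have at most $h$ links and satisfy $\|\sigma(\Gamma)\|_1>10h^{3/2}$.

Let $Q$ be the remaining graph on $V$.

**Lemma 4.1.** *For large $m$, with probability at least $0.9$, at most $N$ links are deleted.*

*Proof.* In expectation, a link meets at most $400$ other links. So step (a) deletes it with probability at most $400/\Delta$, which accounts for at most $0.04N$ links in expectation.

The expected number of cycles of length $j$ is at most $200^j\operatorname{tr}(\Pi^j)\le200^jN/m$. So step (b) deletes $o(N)$ links in expectation.

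After these two steps, which do not depend on the signs, there are at most $2N\Delta^h$ paths with at most $h$ links. For such a path $\Gamma$ and any $\chi\in\{-1,1\}^h$, the number $\langle\chi,\sigma(\Gamma)\rangle$ is a sum of at most $h^2$ independent signs. Hoeffding's inequality and a union bound over $\chi$ give
$$\Pr\big[\|\sigma(\Gamma)\|_1>10h^{3/2}\big]\le2^he^{-50h}.$$
So step (c) deletes at most $2hN(2\Delta e^{-50})^h\le0.01N$ links in expectation. The claim follows from Markov's inequality. ∎

The *label graph* $\hat Q$ has node set $V\times\Sigma$. Each link $uv$ of $Q$, with permutation $\pi$, gives an edge $(u,\ell)(v,\pi(\ell))$ for every $\ell$. This edge inherits the sign vector of the link. We say that nodes and edges of $\hat Q$ lie *above* the corresponding nodes and links of $Q$.

Since the maps are permutations, non-backtracking walks in $\hat Q$ project to non-backtracking walks in $Q$. Thus $\hat Q$ has maximum degree at most $\Delta$ and girth greater than $g$. Moreover, distinct nodes above the same $v$ are at distance greater than $g$.

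### 4.2 The Instance

The graph $G$ has a node $(v,\ell,z)$ for every node $(v,\ell)$ of $\hat Q$ and every point $z$ of the torus $(\mathbb Z/2D\mathbb Z)^h$. The torus has $P$ points. For each edge $(u,\ell)(v,\ell')$ of $\hat Q$ with sign vector $\sigma$, and for each $z$, there is a *main edge* of cost $1$ between $(u,\ell,z)$ and $(v,\ell',z+\sigma)$.

For each $i\in[h]$, each $v\in V$ and each $z$ with $z_i\in\{0,D\}$, we add two more nodes, which also lie above $v$:

- a *port*, joined to $(v,\ell,z)$ for every $\ell$ by an edge of cost $h^2$;
- a *leaf*, joined only to this port, by an edge of cost $0$.

The leaf belongs to $S_i$ if $z_i=0$, and to $T_i$ if $z_i=D$. There are $hNP/D=NP/h^2$ ports. The requirement is
$$k=\Big\lfloor\frac{NP}{2D\Delta}\Big\rfloor ,$$
which is at least $NP/(4D\Delta)$ for large $m$.

**Lemma 4.2.** *In the YES case, with probability at least $0.9-o(1)$, the instance has a feasible solution of cost at most $101NP$.*

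*Proof.* Fix a labeling $\ell(\cdot)$ that satisfies a random link with probability at least $2/5$. Let $H$ be the subgraph induced by the nodes $(v,\ell(v),z)$, the ports and the leaves. Its cost is at most $100NP+NP$.

W.h.p. the labeling satisfies at least $30N$ of the drawn links. Let $E_0$ consist of the first $30N$ of them. This set does not depend on the signs. We claim that w.h.p., for every $i$ and every $\psi:V\to\mathbb Z$, more than $3N$ links $uv\in E_0$ have $\sigma_i(uv)\ne\psi(v)-\psi(u)$.

To see this, fix $i$ and a set of $27N$ links. If their signs agree with some $\psi$, then the signs on a spanning forest of these links determine all the others. This has probability at most $2^{-26N}$. The claim follows because $\binom{30N}{3N}\le(10e)^{3N}\le2^{15N}$.

Let $E_1$ be the set of links of $E_0$ that survive in $Q$, and assume the conclusion of Lemma 4.1. Fix $i$. By duality for min-cost circulations,
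$$\max_\varphi\sum_{e\in E_1}\sigma_i(e)\varphi(e)=\min_\psi\sum_{uv\in E_1}\big|\sigma_i(uv)-\psi(v)+\psi(u)\big| ,$$
where $\varphi$ ranges over the circulations on $E_1$ with $-1\le\varphi\le1$. Both sides have integral optimal solutions, by total unimodularity. By the claim, their common value is at least $N$.

Copy an integral optimal $\varphi$ to all $P$ main edges of $H$ above each link of $E_1$. The result is a circulation in $H$. It decomposes into edge-disjoint cycles whose $\sigma_i$-sums total at least $NP$. The sum along each cycle is a multiple of $2D$. A cycle with sum $2Dj>0$ winds $j$ times around the torus in direction $i$, so it contains $j$ edge-disjoint paths from $\{z_i=0\}$ to $\{z_i=D\}$.

We obtain at least $NP/(2D)$ edge-disjoint paths of main edges. Each node lies on at most $\Delta$ of them. By Menger's theorem, there are $k$ node-disjoint such paths. Extending them through their ports gives $k$ disjoint $S_i$–$T_i$ paths in $H$. ∎

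### 4.3 Soundness

The main step is to show that short lists span very few independent cycles.

**Lemma 4.3.** *If $s$ is small enough in terms of $J$ and $\eta$, and $g$ is large enough in terms of $J$, $\eta$ and $|\Sigma|$, then the following holds w.h.p. in the NO case. Every subgraph $F$ of $\hat Q$ with at most $J$ nodes above each $v\in V$ can be made a forest by deleting at most $\eta N$ edges.*

*Proof.* Put $W=\lceil2J/\eta\rceil$, and assume $g\ge2W+2$. Suppose that $F$ is a counterexample. We first extract a structure from $F$, and then show that this structure is unlikely to exist.

*Pruning.* Apply the following two rules for as long as possible.

- Remove a node of degree at most one.
- Given a path of $W$ nodes of degree two, mark one edge incident with them and remove all $W$ nodes.

At most $JN/W\le\eta N/2$ edges are marked. Let $F'$ be the remaining graph. Every cycle of $F$ contains a marked edge or lies in $F'$, as one sees by considering the first removal of a node of the cycle. Since $F$ is a counterexample, $F'$ has more than $\eta N/2$ edges.

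The graph $F'$ has minimum degree at least two and girth greater than $W$. It therefore splits into *threads*. These are paths of at most $W$ edges, whose interior nodes have degree two and whose ends are distinct *branch nodes* of degree at least three.

*Removing scattered links.* At most $J$ edges of $F'$ lie above any one link, so at least $\eta N/(2J)$ links lie under $F'$. Each link is within distance $2W$ of at most $4\Delta^{2W+1}$ links. We can thus greedily choose a set $Z$ of links under $F'$, at pairwise distance greater than $2W$ in $Q$, with
$$|Z|\ge\xi N,\qquad \xi=\frac\eta{8J\Delta^{2W+1}} .$$
Obtain $F''$ from $F'$ by removing all the edges above $Z$.

The removed edges are at pairwise distance greater than $2W$ in $\hat Q$. For edges above different links, this follows from the choice of $Z$. For edges above the same link, it follows from $g\ge2W+2$. Hence each thread loses at most one edge, and each branch node meets at most one damaged thread.

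It follows that every node of $F''$ is connected to a branch node, and every branch node meets at least two intact threads. So every component of $F''$ contains a cycle, and has more than $g$ nodes. The node set $U$ of $F''$ is the node set of $F'$. Therefore $U$ covers every link of $Z$.

*Union bound.* Number the drawn links from $1$ to $100N$. There are at most $3^{100N}$ choices for the two disjoint index sets formed by $Z$ and by the set $I$ of links under $F''$. Fix a choice, and reveal the links in $I$. We may assume that they form a graph of maximum degree at most $\Delta$.

We now count the possible sets $U$. The graph $F''$ has at most $JN/g$ components. The number of ways to choose one root in each is at most $(e|\Sigma|g/J)^{JN/g}$, which is at most $2^N$ for large $g$. Given the roots, $U$ is recovered by a graph search that is told, at each of at most $JN$ nodes, which of the at most $\Delta$ incident edges above $I$ belong to $F''$. So there are at most $2^{N+\Delta JN}$ candidates for $U$, each with lists of size at most $J$.

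The links indexed by $Z$ are independent of the revealed ones. A fixed candidate covers all of them with probability at most $(J^2s)^{\xi N}$, provided that $J^2s\le1$. Hence a counterexample exists with probability at most
$$\Big(3^{100}\cdot2^{1+\Delta J}\cdot(J^2s)^\xi\Big)^N .$$
This is at most $2^{-N}$ for small $s$. The choice of $s$ does not depend on $\Sigma$ or $g$. ∎

It remains to show that a forest cannot cross the torus cheaply in all directions.

**Lemma 4.4.** *Assume the conclusion of Lemma 4.3. If a subgraph $H$ has at least $k/\beta$ edge-disjoint $S_i$–$T_i$ paths for every $i$, then*
$$c(H)\ge\frac{\sqrt h\,NP}{80\Delta\beta}.$$

*Proof.* We may assume $c(H)\le\sqrt h\,NP$. Project the main edges of $H$ to $\hat Q$ by forgetting $z$. The resulting graph $F_0$ has at most $2\sqrt h\,NP$ nodes. So at most $\eta N$ nodes of $V$ have more than $J$ nodes of $F_0$ above them. Call these nodes *exceptional*.

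Apply Lemma 4.3 to the part of $F_0$ above the other nodes. For each deleted edge, declare one end of its link exceptional as well. There are at most $2\eta N$ exceptional nodes, and the part $F$ of $F_0$ above the non-exceptional nodes is a forest.

*Good paths.* For each $i$, fix at least $k/\beta$ edge-disjoint simple $S_i$–$T_i$ paths in $H$. Call a path *good* if it visits no node above an exceptional node.

A simple path has at most two free edges, and every other edge costs at least $1$. So, for each $i$, at most $c(H)/(B-2)\le k/(4\beta)$ of the paths have more than $B$ edges.

A path with at most $B$ edges that is not good starts at a leaf above a node within distance $B$, in $Q$, of an exceptional node. The set $S_i$ contains at most $2\eta N\cdot2\Delta^B\cdot P\le k/(4\beta)$ such leaves, and each leaf starts at most one path. Hence every pair has at least $k/(2\beta)$ good paths.

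*Smoothing the coordinates.* Root each tree of $F$. For a node $w$ of $F$, let $\sigma^{(j)}(w)$ be the sum of the sign vectors along the first $j$ edges of the path from $w$ to its root, or along the whole path if it is shorter. Define
$$o(w)=\frac1h\sum_{j=0}^{h-1}\sigma^{(j)}(w),$$
and put $o(w)=0$ for the other nodes of $\hat Q$. Place each node $(w,z)$ of $G$ at the point $z+o(w)$ of the continuous torus $(\mathbb R/2D\mathbb Z)^h$. Place each port and leaf at its own point $z$. For an edge $e$ of $G$, let $d_i(e)$ be the circular distance between the $i$-th coordinates of its ends.

We claim that every edge $e$ of a good path satisfies
$$\sum_{i=1}^hd_i(e)\le10\sqrt h\cdot c(e). \tag{5}$$
For the edge of a leaf, both sides are zero. For an edge between a port and $(w,z)$, the left side is at most $\|o(w)\|_1\le h^2=c(e)$.

A main edge of a good path joins $(w,z)$ to $(w',z+\sigma^{(1)}(w))$, where $w'$ is the parent of $w$ in $F$. Since $\sigma^{(1)}(w)+\sigma^{(j)}(w')=\sigma^{(j+1)}(w)$, the positions of its ends differ by
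$$\sigma^{(1)}(w)+o(w')-o(w)=\frac{\sigma^{(h)}(w)}h .$$
As $g\ge h$, the path that defines $\sigma^{(h)}(w)$ projects to a path of $Q$ with at most $h$ links. Deletion step (c) gives $\|\sigma^{(h)}(w)\|_1\le10h^{3/2}$. This proves (5).

*Conclusion.* Each good path of pair $i$ moves the $i$-th coordinate from $0$ to $D$, so its total $d_i$-length is at least $D$. The paths of one pair are edge-disjoint. Summing over $i$ and using (5),
$$h\cdot\frac k{2\beta}\cdot D\le10\sqrt h\cdot c(H).$$
The lemma follows from $kD\ge NP/(4\Delta)$. ∎

*Proof of Theorem 1.3.* Suppose we have an $(\alpha,\beta)$-approximation with $\alpha<\sqrt h/(8080\Delta\beta)$. Build the instance above, which takes polynomial time. If it is infeasible, reject. Otherwise run the algorithm, and accept if it returns a subgraph of cost at most $101\alpha NP$ with at least $k/\beta$ edge-disjoint paths for every pair.

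By Lemma 4.2, we accept in the YES case with probability at least $2/3$, after amplifying the success probability of the algorithm if needed. By Lemmas 4.3 and 4.4, we reject w.h.p. in the NO case. Hence $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎

## 5 Discussions and Open Problems

For $k$-DST with unrestricted $k$, the best cost ratio for given $h$ and $\beta$ is $\Theta(h/\beta^2+\sqrt h/\beta)$, assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$. The standard flow relaxation already achieves it, so no stronger efficiently roundable relaxation can improve this worst-case bound by more than a constant factor.

We have not determined the full tradeoff for the undirected problems. For RNC our bounds match when $\beta\ge\sqrt h$. For smaller $\beta$, the answer lies between $\Omega(\sqrt h/\beta)$ and $O(h/\beta^2)$. For SSC we prove only the lower bound $\Omega(\sqrt h/\beta)$. Is there an $(O(\sqrt h),O(1))$-approximation for SSC? The construction of Section 4 uses large sets on both sides of each pair, so the tradeoff for undirected SGST with edge costs is a separate question.

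Finally, all our hard instances have large $k$. It would be interesting to find the tradeoff as a joint function of $h$, $k$ and $\beta$, and to derandomize the reductions.
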